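# Improved Approximation of Bounded Degree Deletion and Its Trade-off with Degree Slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded Degree Deletion asks for a cheapest set of nodes whose removal leaves a graph of maximum degree at most $d$. Ebenlendr, Kolman and Sgall obtained an $O(\log d)$-approximation. The best ratios known to us are $2+\ln d$ and, for $2\le d\le5$, $d/2+1$.

We improve these ratios for every $d\ge3$ by a randomized algorithm. For unit weights and large $d$ we reach $\ln d-0.06$ deterministically.

We also determine the effect of letting the algorithm, but not the optimum, leave degrees up to $d+s$. As $d\to\infty$, uniformly in $s$, we achieve the ratio
$$(1+o(1))\max\Big\{2,\ \frac{\theta}{1-e^{-\theta}}\Big\},\qquad \theta=\frac{\ln d}{s+1}.$$
This is asymptotically optimal unless P = NP. The lower bound of 2 relies on the recently announced factor-two hardness of Vertex Cover. The other branch needs only standard Label Cover.

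## 1 Introduction

An instance of Bounded Degree Deletion consists of a graph $G=(V,E)$, node weights $w_v>0$ and an integer $d\ge0$. A set $Z\subseteq V$ is feasible if $G-Z$ has maximum degree at most $d$. We write $OPT_d$ for the least weight of a feasible set.

The case $d=0$ is Vertex Cover. For growing $d$, Ebenlendr, Kolman and Sgall [6] rounded a linear program with the Lovász Local Lemma and obtained the ratio $C\ln d$ for unit weights, with a large constant $C$. We round the same program differently and strengthen their theorem in three ways.

First, for every $d\ge 3$ and arbitrary weights, we find a feasible set of expected weight at most $\alpha_d\cdot OPT_d$, where $\alpha_d<\min\{d/2+1,\ \ln d+1.47\}$ (Theorem 3.4).

| $d$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| previous ratio [8, 13] | 2.5 | 3 | 3.5 | 3.79 | 4.30 |
| $\alpha_d$, rounded up | 2.49 | 2.65 | 2.82 | 2.96 | 3.43 |

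Second, for unit weights and large $d$, any constant saving over the harmonic ratio for $k$-Set Cover carries over to Bounded Degree Deletion with arbitrarily small loss. With a published Set Cover algorithm this gives the ratio $\ln d-0.06$ (Theorem 3.7).

These two gains are additive. Unless P = NP, no algorithm gets more than $O(\log\log d)$ below $\ln d$. Our third result shows how much the degree bound must be relaxed for the logarithm to shrink or disappear. Say that an algorithm has *ratio $\beta$ with slack $s$* if it returns a set $Z$ of weight at most $\beta\cdot OPT_d$ such that $G-Z$ has maximum degree at most $d+s$. Put
$$\psi(\theta)=\frac{\theta}{1-e^{-\theta}},\qquad \rho(d,s)=\max\Big\{2,\ \psi\Big(\frac{\ln d}{s+1}\Big)\Big\}.$$
For large $d$, all integers $s\ge0$ and arbitrary weights, we achieve the ratio $(1+O(\log\log d/\log d))\,\rho(d,s)$ deterministically (Theorem 3.8). Thus one unit of slack asymptotically halves the ratio, and slack at least $0.63\ln d$ brings it down to $2+o(1)$.

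In Section 4 we prove a matching lower bound, with relative error of the same order, assuming P ≠ NP. Its branch with value 2 uses the hardness of Vertex Cover from the preprint [14]. Independently of [14], it follows that a ratio bounded independently of $d$ is achievable exactly when $s=\Omega(\log d)$.

We leave open whether the ratio 2 is achievable without slack for some $d\ge3$, and what the true second-order term is for $s=0$.

### Previous work and motivation

Okun and Barak [13] combined local ratio with greedy multicovering to obtain the ratio $2+\ln d$, and showed it to be asymptotically optimal. Fujito [8] obtained $\max\{2,d/2+1\}$ through matroid matching, which is better for $2\le d\le5$. Both papers allow node-dependent degree bounds. Guruswami and Lee [11] gave an $O(\log d)$-approximation that first lowers the degrees using a linear program.

Degree reduction followed by the greedy algorithm can be tuned to give the harmonic ratio $\ln d+0.577\ldots+o(1)$. Theorem 3.4 is therefore mainly of interest for small and moderate $d$, whereas Theorem 3.7 passes the harmonic bound. The idea of replacing the last greedy phases by a better algorithm comes from work on $k$-Set Cover [5, 9, 10].

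Sampling followed by repair is a standard method for covering programs; see [3, 4]. The function $\psi$ appears, in another parametrization, in the rounding conditions of Chen, Harris and Srinivasan [4], who satisfy all covering constraints exactly. Our greedy analysis refines that of Wolsey [17]. The exchange process in Lemma 3.2 resembles the controller mechanism of Adamczyk and Włodarczyk [1]. The reduction in Section 4 follows Feige [7], with parameters in the style of Trevisan [16]. Its gadget is related to the multiple-cover gadget of Barman, Fawzi, Ghoshal and Gürpınar [2].

In the applications discussed in [6], $d$ is a tolerance for noise, so a small excess may well be acceptable. We know of no earlier determination of the trade-off between this excess and the ratio.

## 2 Preliminaries and the linear programming formulation

For $u\in V$ and $A\subseteq V$, let $N^A(u)$ be the set of neighbors of $u$ in $A$, and let $N^A[u]=N^A(u)\cup\{u\}$. The *excess* of $u$ is $r^A(u)=\max\{0,|N^A(u)|-d\}$. Let $H(k)=1+\frac12+\dots+\frac1k$ and $H(0)=0$. We extend $H$ by linear interpolation to an increasing concave function on $[0,\infty)$.

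The function $\psi$ is increasing, $\psi(\theta)/\theta$ is decreasing, and $\theta\le\psi(\theta)\le1+\theta$ for $\theta>0$.

The relaxation of [6] minimizes $\sum_v w_vx_v$ over $x\in[0,1]^V$. It requires $ix_u+\sum_{v\in L}x_v\ge i$ whenever $L$ consists of $d+i$ neighbors of $u$ and $i\geq1$. With $y_{uv}=1-x_u-x_v$, these constraints read
$$\sum_{v\in L}y_{uv}\le d(1-x_u)\qquad\text{for all }u\in V,\ L\subseteq N^V(u). \tag{1}$$
For $|L|\le d$ the inequality holds trivially. Introducing a variable for each $\max\{0,y_{uv}\}$ gives a program of polynomial size. Throughout, $x$ is an optimal solution and $LP\le OPT_d$ is its value.

For a rational $t>2$, *sampling at rate $t$* puts each node $v$ into a set $X$ independently with probability $\min\{1,tx_v\}$. In this setting we write $A=V-X$ and $U=\{v: x_v<1/t\}$, so that $A\subseteq U$.

**Lemma 2.1** *Sample at rate $t$, and let $u\in U$.*

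*(i) $|N^U(u)|\le\Delta$, where $\Delta=d(t-1)/(t-2)$.*

*(ii) For every integer $q\ge1$ and every $\theta>0$,*
$$\Pr[r^A(u)\ge q]\le\exp\Big(-\theta q-r^U(u)\big(t(1-x_u)(1-e^{-\theta})-\theta\big)\Big).$$
*In particular, the probability is at most $e^{-\theta q}$ if $\psi(\theta)\le t(1-x_u)$.*

**Proof.** By (1), $|N^U(u)|(1-x_u-1/t)\le d(1-x_u)$. Together with $x_u<1/t$ this gives (i).

For (ii) we may assume $r=r^U(u)\ge1$. The variable $Y=|X\cap N^U(u)|$ has mean at least $tr(1-x_u)$ by (1), and the event in question is $Y\le r-q$. Its probability is at most
$$e^{\theta(r-q)}\,\mathbf E[e^{-\theta Y}]\le \exp\big(\theta(r-q)-(1-e^{-\theta})\mathbf E[Y]\big).\qquad\square$$

For any $L\subseteq V$, the distribution of $|X\cap L|$ can be computed by dynamic programming, also after some of the random choices are fixed. Consider a linear combination of polynomially many indicators, each determined by one such count. The method of conditional expectations finds, in deterministic polynomial time, an outcome $X$ for which this combination is at most its mean.

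## 3 The approximation algorithms

Each algorithm deletes a random set guided by $x$ and then repairs what remains.

### 3.1 A better ratio for every $d\ge3$

In this subsection let $U=\{v:x_v<1/2\}$, and for $v\in U$ let
$$\sigma_v=\frac{1-2x_v}{1-x_v}.$$
Put each $v\in U$ into $A$ independently with probability $\sigma_v$, and delete $V-A$. Then run the following greedy algorithm, starting from $B=A$.

Let $R(B)=\sum_{v\in B}r^B(v)$. The *gain* of $u\in B$ is
$$g^B(u)=R(B)-R(B-u)=r^B(u)+|\{v\in N^B(u):r^B(v)>0\}|.$$
While $R(B)>0$, delete from $B$ a node of positive gain with the least *price* $w_u/g^B(u)$. The resulting deletion set is feasible.

For the analysis, we distribute the excess of each node among itself and its neighbors. Call numbers $z_{vu}$, for $v\in A$ and $u\in N^A(v)$, *shares* if
$$0\le z_{vu}\le x_u\qquad\text{and}\qquad\sum_{u\in N^A(v)}z_{vu}=(1-x_v)\,r^A(v).$$
The *load* of $u\in A$ is $m_u=x_ur^A(u)+\sum_{v\in N^A(u)}z_{vu}$. The algorithm does not need to compute shares.

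**Lemma 3.1** *For any shares, the greedy algorithm pays at most $\sum_{u\in A,\,x_u>0}w_ux_uH(m_u/x_u)$.*

**Proof.** Let $B\subseteq A$, and let $v\in B$ have $r^B(v)>0$. Exactly $r^A(v)-r^B(v)$ neighbors of $v$ lie in $A-B$, and each has share at most $1/2\le1-x_v$. Hence
$$r^B(v)\le x_vr^B(v)+\sum_{u\in N^B(v)}z_{vu}.$$
Summing over these $v$ and regrouping gives
$$R(B)\le\sum_{u\in B}\min\{x_ug^B(u),\,m_u\}. \tag{2}$$

Gains never increase, so the prices paid never decrease. For $p>0$, let $B_p$ be the set left after all steps of price at most $p$. The total cost is $\int_0^\infty R(B_p)\,dp$, and $g^{B_p}(u)\le\lfloor w_u/p\rfloor$ for all $u\in B_p$. Now apply (2) and the identity $\int_0^\infty\min\{\lfloor w/p\rfloor,j\}\,dp=wH(j)$, which holds for all real $j\ge0$. $\square$

The next lemma shows that sampling shrinks the shares at a rate that does not depend on the excess.

**Lemma 3.2** *There are random variables $z_{vu}\geq0$, for $v\in U$ and $u\in N^U(v)$, that form shares for every outcome $A$. The variable $z_{vu}$ depends only on $N^A(v)$, vanishes if $u\notin A$, and satisfies*
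$$\mathbf E[z_{vu}]\le x_u\sigma_ue^{-y_{uv}}.$$

**Proof.** Fix $v$ and let $r=r^U(v)$. If $r=0$, take $z_{vu}=0$. Otherwise the numbers $x_u/(1-x_v)$, for $u\in N^U(v)$, lie in $[0,1]$ and sum to at least $r$. After scaling them down to sum $r$, they form a convex combination of indicator vectors of $r$-element sets. So we can draw, independently of $A$, a set $C\subseteq N^U(v)$ of size $r$ with $\Pr[u\in C]\le x_u/(1-x_v)$.

Generate $N^A(v)$ in continuous time. Each $u\in N^U(v)$ dies at an independent exponential time of rate $\lambda_u=-\ln\sigma_u$, and $N^A(v)$ consists of the nodes alive at time 1. Since $\sigma_u\le1-x_u$, we have $\lambda_u\ge x_u$.

Let $L$ be the current set of living neighbors of $v$. While $C\neq\emptyset$, we maintain $C\subseteq L$ and $|L-C|=d$ as follows.

- When a node of $C$ dies, it leaves $C$.
- When a node of $L-C$ dies, one node $u$ moves from $C$ to $L-C$. It is chosen with probability proportional to $y_{uv}$, which is positive.

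Since $|L-C|=d$, constraint (1) for $v$ and $L$ gives
$$\sum_{u\in C}y_{uv}\le\sum_{u\in L-C}x_u\le\sum_{u\in L-C}\lambda_u .$$
Thus every $u\in C$ leaves $C$ at total rate at least $\lambda_u+y_{uv}$. No node ever enters $C$. Writing $C_1$ for the set at time 1, we get
$$\Pr[u\in C_1]\le\frac{x_u}{1-x_v}\,\sigma_ue^{-y_{uv}}.$$

Define $z_{vu}=(1-x_v)\Pr[u\in C_1\mid N^A(v)]$. The set $C_1$ is contained in $N^A(v)$ and has $r^A(v)$ elements. It is also contained in the initial set $C$, which is independent of $A$, so $z_{vu}\le x_u$. All claims follow. $\square$

We need one numerical estimate.

**Lemma 3.3** *For all $u,v\in U$ we have $\sigma_u\sigma_v(1-x_u+x_v)e^{-y_{uv}}\le\frac7{12}\,y_{uv}$.*

**Proof.** Put $y=y_{uv}\in(0,1]$ and $\delta=x_v-x_u$. Then $1-2x_u=y+\delta$ and $1-2x_v=y-\delta$, so $|\delta|<y$. With $\kappa=y^{-2}-(1+y)^{-2}$,
$$\sigma_u\sigma_v=\frac{4y^2}{(1+y)^2}\cdot\frac{1-\delta^2/y^2}{1-\delta^2/(1+y)^2}\le\frac{4y^2}{(1+y)^2}\,(1-\kappa\delta^2).$$
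Moreover $(1+\delta)(1-\kappa\delta^2)\le e^{\delta-\kappa\delta^2}\le e^{1/(4\kappa)}$, and $1/\kappa=y^2+y^4/(1+2y)\le y^2+y^3/3$. So the left side of the claim is at most $ye^{f(y)}$, where
$$f(y)=\ln(4y)-2\ln(1+y)-y+\frac{y^2}4+\frac{y^3}{12}.$$

We have $f'(1/2)=-1/48$ and $f'(1)=-1/4$. Since $f'''(y)=2y^{-3}-4(1+y)^{-3}+1/2>0$, the derivative $f'$ is convex, and hence negative on $[1/2,1]$. On $(0,1/2]$ we have $f''(y)=-y^{-2}+2(1+y)^{-2}+(1+y)/2<-1$. Therefore
$$\max f\le f(1/2)+\tfrac12\cdot48^{-2}<-0.544<\ln(7/12).\qquad\square$$

**Theorem 3.4** *For every $d\ge3$ and arbitrary weights, the algorithm above runs in polynomial time and returns a feasible set of expected weight at most $\alpha_d\cdot LP$, where*
$$\alpha_d=\begin{cases}2+35d/216&\text{for }d\le5,\\ 1+H(7d/12)&\text{for }d\ge6.\end{cases}$$
*In particular, $\alpha_d<\min\{d/2+1,\ \ln d+1.47\}$.*

**Proof.** Use the shares of Lemma 3.2 and put $J=7d/12$. For $u\in A$ we have $r^A(u)=\sum_vz_{uv}/(1-x_u)$. The variable $z_{uv}$ is independent of the event $u\in A$, and $z_{vu}$ is independent of the event $v\in A$. By Lemmas 3.2 and 3.3 and by (1),
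$$\sigma_u\,\mathbf E[m_u\mid u\in A]\le\frac{x_u}{1-x_u}\sum_{v\in N^U(u)}\sigma_u\sigma_v(x_v+1-x_u)e^{-y_{uv}}\le Jx_u .$$

A node $u\notin U$ costs at most $2w_ux_u$. For $u\in U$ we have $1-\sigma_u=(2-\sigma_u)x_u$. By Lemma 3.1 and Jensen's inequality, the two stages together contribute for $u$, in expectation, at most $w_ux_u$ times
$$2-\sigma_u+\sigma_uH(J/\sigma_u)=2+J\cdot\frac{H(j)-1}{j},\qquad\text{where } j=J/\sigma_u\ge J.$$

For an integer $i\ge1$ and $j\in[i,i+1]$,
$$\frac{H(j)-1}{j}=\frac1{i+1}+\frac{H(i+1)-2}{j}.$$
This quotient therefore increases up to $j=3$, where it equals $5/18$, and decreases afterwards. This gives $\alpha_d$. The last assertion is checked directly for $d\le5$, and follows from $H(J)\le1+\ln J$ for $d\ge6$. $\square$

### 3.2 Below the harmonic bound

In this subsection all weights are 1. In $k$-Set Cover every set has at most $k$ elements, and the number of chosen sets is minimized. We use the following result.

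**Theorem 3.5 (Fürer and Yu [9, Theorem 3])** *For every fixed $k\ge6$ and $\varepsilon>0$, $k$-Set Cover has a polynomial-time algorithm with ratio $H(k)-(4/3-\ln2)+O(1/k)+\varepsilon$.*

Call $c>0$ *attainable* if, for every sufficiently large fixed $k$, $k$-Set Cover has a deterministic polynomial-time $(H(k)-c)$-approximation. By Theorem 3.5, $c=0.64$ is attainable.

Sampling will control the number of elements in our Set Cover instance, but not the sizes of its sets. The next lemma converts the guarantee accordingly.

**Lemma 3.6** *Let $c$ be attainable and $\varepsilon>0$. There are a constant $K_0$ and a polynomial-time algorithm with the following property. On any Set Cover instance with $N$ elements and optimum $\tau$, it returns a cover whose size, for every integer $K\ge K_0$, is at most*
$$N/K+(H(K)-1-c+\varepsilon)\,\tau.$$

**Proof.** Assume $\tau>0$. Let the ratio $H(k)-c$ be available for all $k\ge k_0$. Choose $K_0$ with $\varepsilon\sum_{k=k_0}^{K_0-1}1/(k+1)\ge c$.

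Run the greedy Set Cover algorithm. Let moment $k$ be the first time at which no set has more than $k$ uncovered elements. For each $k_0\le k<K_0$, form a candidate by completing the partial cover at moment $k$ with the $k$-Set Cover algorithm. Return the best among these candidates and the full greedy cover.

At moment $k$, let $g_k$ sets be chosen and $N_k$ elements be uncovered. Put $\mu_k=N_k/(k\tau)\le1$ and $\Phi_k=g_k+N_k/k$. Then $\Phi_K\le N/K$. Since $g_k-g_{k+1}=(N_{k+1}-N_k)/(k+1)$, we have $\Phi_k-\Phi_{k+1}=\mu_k\tau/(k+1)$. Hence, for $k\le K$,
$$\Phi_k\le\frac NK+\tau\sum_{i=k}^{K-1}\frac{\mu_i}{i+1}. \tag{3}$$

Candidate $k$ has size at most
$$\Phi_k-\mu_k\tau+(H(k)-c)\tau\le N/K+(H(K)-c-\mu_k)\tau.$$
This suffices if $\mu_k\ge1-\varepsilon$ for some $k_0\le k<K_0$. Otherwise (3) bounds $\Phi_1$, which is the size of the full greedy cover, by $N/K+(H(K)-1-c)\tau$. $\square$

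**Theorem 3.7** *Let $c$ be attainable and $\varepsilon>0$. For all sufficiently large $d$, Bounded Degree Deletion with unit weights has a deterministic polynomial-time $(H(d)-c+\varepsilon)$-approximation. In particular, it has a $(\ln d-0.06)$-approximation for all sufficiently large $d$.*

**Proof.** Sample at a rate $t$ with $|t-\frac23\ln d|\le1$, so that $\Delta=(1+o(1))d$. Every $u\in U$ with $r^U(u)\ge1$ satisfies $\sum_{v\in N^U[u]}x_v\ge1$. By Lemma 2.1(i), there are at most $(\Delta+1)LP$ such nodes. Define
$$F=\{u\in U: r^U(u)\ge2,\ r^A(u)\ge1\},$$
$$T=\{u\in U:r^U(u)=1,\ N^U[u]\cap X=\emptyset\}.$$

Apply Lemma 2.1(ii) with $q=1$ and $\theta=2$, using $t(1-x_u)\ge t-1$. It gives $\Pr[u\in F]=O(e^{-1.72t})=O(d^{-1.1})$, and so $\mathbf E|F|=o(1)\cdot LP$.

Next, $\Pr[u\in T]\le e^{-t}$. Hence $\mathbf E|T|\le K\cdot LP$ for $K=\lceil(\Delta+1)e^{-t}\rceil$. By conditional expectations we find an outcome with
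$$|X|+|F|+|T|/K\le(t+1+o(1))\,LP.$$

Consider the Set Cover instance with universe $T$ in which a node $v$ covers $u$ when $v\in N^U[u]$. Each such $N^U[u]$ is the node set of a star with $d+1$ leaves, so the optimum of this instance is at most $OPT_d$. Cover it by Lemma 3.6 with $\varepsilon/2$, which applies since $K\to\infty$. Delete the cover together with $X$ and $F$.

Every remaining node $u$ lies in $U$. If $r^U(u)\ge2$, its degree is now at most $d$ because $u\notin F$. If $r^U(u)=1$, it has lost a neighbor in $U$. So the output is feasible.

Its size is at most $(t+H(K)-c+\varepsilon/2+o(1))\,OPT_d$, and $t+H(K)=H(d)+o(1)$. The last assertion follows from $c=0.64$ and $H(d)=\ln d+0.577\ldots+o(1)$. $\square$

### 3.3 Additive slack

We return to arbitrary weights.

**Theorem 3.8** *There is a constant $d_0$ and a deterministic polynomial-time algorithm with the following property. For all $d\ge d_0$ and $s\ge0$, it returns a set $Z$ such that $G-Z$ has maximum degree at most $d+s$ and*
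$$w(Z)\le\Big(1+O\Big(\frac{\log\log d}{\log d}\Big)\Big)\rho(d,s)\cdot LP.$$
*The implied constant is absolute.*

**Proof.** Put $\varepsilon=\ln\ln d/\ln d$, which we may assume to be at most $1/4$. Let $q=s+1$, $\theta_0=(\ln d)/q$ and $\rho=\rho(d,s)$. Sample at a rate $t$ between $(1+4\varepsilon)\rho$ and $(1+5\varepsilon)\rho$. Then
$$t-2\ge4\varepsilon\rho\ge\max\{8\varepsilon,\,4\varepsilon\theta_0\},$$
and consequently $\Delta\le d/\varepsilon$.

Call $u\in U$ *overloaded* if $r^A(u)\ge q$. We delete $X$ and, for every overloaded $u$, a repair set $Z_u$ fixed in advance.

*Case $x_u\ge\varepsilon$.* Let $Z_u=\{u\}$. Since $\psi(t-2)\le t-1\le t(1-x_u)$, Lemma 2.1(ii) shows that $u$ is overloaded with probability at most $e^{-(t-2)q}\le(\ln d)^{-4}$. These repairs have total expected cost at most $LP/(\varepsilon\ln^4d)$.

*Case $x_u<\varepsilon$.* Let $Z_u$ consist of the $r^U(u)$ cheapest nodes of $N^U(u)$. The numbers $x_v/(1-x_u)$, for $v\in N^U(u)$, lie in $[0,1]$ and sum to at least $r^U(u)$. Hence $w(Z_u)\le2\sum_{v\in N^U(u)}w_vx_v$. For $\theta=(1+2\varepsilon)\theta_0$ we have
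$$\psi(\theta)\le(1+2\varepsilon)\rho\le(1-\varepsilon)t\le t(1-x_u).$$
So $u$ is overloaded with probability at most $e^{-\theta q}=1/(d\ln^2d)$. These repairs have total expected cost at most $2\Delta\cdot LP/(d\ln^2d)\le2LP/(\varepsilon\ln^2d)$.

After the repairs, every remaining node has degree at most $d+s$. The quantity $w(X)+\sum_{u\text{ overloaded}}w(Z_u)$ has mean at most $(t+O(1/\log d))LP$. Conditional expectations give an outcome that is no worse. $\square$

## 4 The hardness of approximation

**Theorem 4.1** *There are constants $C$ and $d_0$ with the following property. Fix $d\ge d_0$ and $s\ge0$, and let*
$$\theta=\frac{\ln d-C\ln\ln d}{s+1},\qquad a=\psi(\theta).$$
*If $a\ge2$, then, given a graph with unit weights and an integer $K$, it is NP-hard to distinguish $OPT_d\le K$ from $OPT_{d+s}>aK$.*

**Proof.** We use the following form of Label Cover. It is obtained from the clause–variable game for 3SAT-5 [7, Section 2] by parallel repetition [15].

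An instance with parameter $\ell$ is a simple bipartite graph with sides $P$ and $Q$. The degrees are $3^\ell$ in $P$ and $5^\ell$ in $Q$. Nodes of $P$ take labels in a set $\Gamma$ of size $7^\ell$, and nodes of $Q$ in a set $\Sigma$ of size $2^\ell$. Each edge $vu$, with $v\in P$, carries a surjection $\pi_{vu}:\Gamma\to\Sigma$. The edge is satisfied if $\pi_{vu}$ maps the label of $v$ to that of $u$. For an absolute $c_0>0$ and every fixed $\ell$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $2^{-c_0\ell}$ fraction can.

*Parameters.* The constant $C$ is chosen below, and $d_0$ after it. All implied constants are independent of $C$ and $s$.

Let $q=s+1$. Since $a\ge2$, we have $\theta>3/2$. Hence $q\le\ln d$ and
$$b:=ae^{-\theta}=\frac{\theta}{e^\theta-1}<\frac12 .$$
Also $a-b=\theta$ and $a\le1+\ln d$. Put
$$j=\Big\lfloor\frac{bq}{1-b}\Big\rfloor,\qquad r=j+q,\qquad h=\lceil\ln^4d\rceil,\qquad n=\lceil ah\rceil,\qquad p=\frac rh .$$
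Then $r\le2\ln d$. Moreover $br-j=bq-(1-b)j\in[0,1)$, so $j=\lfloor br\rfloor$.

Let $\eta=1/((n+1)n^2h^2)$. Take the least $\ell$ with $5^\ell\ge h$ and $2^{-c_0\ell}<\eta/2$. Then $\ell=O(\log\log d)$.

*A probability estimate.* Write $\mathrm{Po}(\mu)=e^{-\mu}\mu^j/j!$. The integer $j$ is a mode of the Poisson distribution with mean $br$. By Markov's inequality, this distribution has mass at least $1/2$ on $\{0,\dots,2j+1\}$. Therefore
$$\mathrm{Po}(ar)=e^{-\theta r+\theta j}\,\mathrm{Po}(br)\ge\frac{e^{-\theta q}}{4(j+1)}.$$
The quantities $j^2/n$, $np^2$ and $np-ar$ are all nonnegative and $O(1/\log d)$. So, for large $d$,
$$\Pr[\mathrm{Bin}(n,p)=j]\ge\frac{((n-j)p)^j}{j!}\,e^{-np-np^2}\ge\frac{\mathrm{Po}(ar)}2\ge\frac{e^{-\theta q}}{8(j+1)}. \tag{4}$$

*The gadget.* A *pattern* is a sequence of at most $n$ pairs $(i,\beta)\in\{1,\dots,h\}\times\Sigma$, with repetitions allowed, in which pairs with equal $\beta$ have equal $i$. A map $\varphi$ from $\Sigma$ to the $r$-element subsets of $\{1,\dots,h\}$ *hits* $(i,\beta)$ if $i\in\varphi(\beta)$.

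We claim that there is a family $\mathcal F$ of at most $e^{\theta q}(\ln d)^{O(1)}$ maps such that, for every pattern, some $\varphi\in\mathcal F$ hits at most $j$ of its terms, counted with multiplicity.

Fix a pattern and choose $\varphi$ uniformly at random. The distinct pairs of the pattern have distinct second coordinates, so they are hit independently, each with probability $p$. After adding dummy indicators of multiplicity zero, the number of terms hit is $Y=\sum_{k=1}^nm_kI_k$. Here the $I_k$ are independent Bernoulli variables of mean $p$, and the multiplicities satisfy $\sum_km_k\le n$.

Conditioned on $\sum_kI_k=j$, the mean of $Y$ is at most $j$. By Markov's inequality, $Y\le j$ then has conditional probability at least $1/(j+1)$. With (4),
$$\Pr[Y\le j]\ge p_0:=\frac{e^{-\theta q}}{8(j+1)^2}.$$
There are at most $(h2^\ell+1)^n$ patterns. By the union bound, $\lfloor n\ln(h2^\ell+1)/p_0\rfloor+1$ independent maps form a suitable family with positive probability. This proves the claim. As $d$ and $s$ are fixed, $\mathcal F$ is a fixed finite object.

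*The construction.* For each $u\in Q$, identify the neighbors of $u$ with the field of order $5^\ell$. Fix distinct field elements $\xi_1,\dots,\xi_h$. For each $u$ and all field elements $f_0$ and $f_1\ne0$, form the *test* $e=(u;v_1,\dots,v_h)$ with $v_i=f_0+f_1\xi_i$.

In a uniformly random test, each $v_i$ is uniform in $P$. Given $u$, each pair $(v_i,v_{i'})$ with $i\neq i'$ is a uniform pair of distinct neighbors of $u$.

The graph $G$ has a *label node* $(v,\gamma)$ for every $v\in P$ and $\gamma\in\Gamma$. For every test $e=(u;v_1,\dots,v_h)$ and every $\varphi\in\mathcal F$, it has $r$ twin *constraint nodes*. Each twin is adjacent to those $(v_i,\gamma)$ for which $i\in\varphi(\pi_{v_iu}(\gamma))$.

A constraint node has at least $r$ label neighbors, by surjectivity, and at most $h7^\ell\le d$ of them. Attach private leaves to it until its degree is exactly $d+r$.

Each $v\in P$ occurs in at most $3^\ell25^\ell$ tests. So a label node has degree at most
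$$75^\ell r|\mathcal F|\le e^{\theta q}(\ln d)^{O(1)}=d\,(\ln d)^{O(1)-C}.$$
Fix $C$ so that this is at most $d$. Then only constraint nodes have degree above $d$. Let $K=|P|$.

*Completeness.* Given a labeling that satisfies all edges, delete the $K$ label nodes it selects. If $u$ has label $\beta$, a constraint node for $(e,\varphi)$ loses one neighbor for each $i\in\varphi(\beta)$. Its degree falls to $d$.

*Soundness.* Suppose that $|Z|\le aK$ and $G-Z$ has maximum degree at most $d+s$. We first modify $Z$, without increasing its size or losing the degree bound.

1. Replace each leaf in $Z$ by its constraint node.
2. If all $r$ twins of a class lie in $Z$, replace them by $r$ of their label neighbors.
3. If only some twins of a class lie in $Z$, remove them from $Z$. A twin outside $Z$ shows that enough of their label neighbors are already deleted.

Now $Z$ consists of label nodes, and every constraint node has at least $r-s=j+1$ neighbors in $Z$.

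Let $\Lambda(v)=\{\gamma:(v,\gamma)\in Z\}$. Call a test *light* if $\sum_i|\Lambda(v_i)|\le n$. This sum has mean at most $ah\le n$, so at least a $1/(n+1)$ fraction of the tests are light.

For a light test, list the pairs $(i,\pi_{v_iu}(\gamma))$ over all $i$ and all $\gamma\in\Lambda(v_i)$. Every $\varphi\in\mathcal F$ hits at least $j+1$ terms of this list, so the list is not a pattern. Hence there are $i\ne i'$ and labels in $\Lambda(v_i)$ and $\Lambda(v_{i'})$ with the same projection to $u$.

Give each $v\in P$ an independent uniform label from $\Lambda(v)$, or an arbitrary label if this set is empty. For a random test and a random pair of distinct positions, the two projections agree with probability at least $\eta$. Equivalently, this holds for a random $u\in Q$ and two random distinct neighbors of $u$.

Finally, label each $u\in Q$ by the projected label of a random neighbor. The expected fraction of satisfied edges is at least $(1-5^{-\ell})\eta>2^{-c_0\ell}$. So the Label Cover instance is not of the second kind. $\square$

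For $s=0$ the theorem gives the familiar lower bound $\ln d-O(\log\log d)$; compare [13, 16]. For the range $a<2$ we need the following statement.

**(VC)** *Unweighted Vertex Cover is NP-hard to approximate within any fixed factor below 2.*

Khot and Regev [12] derived (VC) from the Unique Games Conjecture. It is the main theorem, without that assumption, of the preprint [14].

**Corollary 4.2** *Assume P ≠ NP and (VC). For all sufficiently large $d$ and all $s\ge0$, the infimum of the ratios achievable with slack $s$ in deterministic polynomial time is*
$$\Big(1\pm O\Big(\frac{\log\log d}{\log d}\Big)\Big)\rho(d,s),$$
*both for unit weights and for arbitrary weights. The assumption (VC) is not needed when $a\ge2$ in Theorem 4.1.*

**Proof.** The upper bound is Theorem 3.8. Since $\psi(\theta)/\theta$ is decreasing,
$$\max\{2,a\}\ge\Big(1-C\,\frac{\ln\ln d}{\ln d}\Big)\rho(d,s).$$
If $a\ge2$, Theorem 4.1 gives the lower bound. Otherwise it suffices to exclude ratios below 2.

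Take a Vertex Cover instance with optimum $\tau$, and a constant $M>d+s$. Replace each node by $M$ pairwise nonadjacent copies and each edge by a complete bipartite graph. Then $OPT_d\le M\tau$.

If deleting $Z$ leaves maximum degree at most $d+s$, the original nodes with at most $d+s$ surviving copies form a vertex cover. Its size is at most $|Z|/(M-d-s)$. A ratio $\beta<2$ with slack $s$ would thus give the ratio $\beta M/(M-d-s)$ for Vertex Cover, which is below 2 for large $M$. $\square$

## References

[1] M. Adamczyk and M. Włodarczyk. Random order contention resolution schemes. In *Proc. 59th FOCS*, 2018.

[2] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640.

[3] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. arXiv:1807.11538.

[4] A. Chen, D. G. Harris, and A. Srinivasan. Partial resampling to approximate covering integer programs. In *Proc. 27th SODA*, 2016. arXiv:1507.07402.

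[5] R. Duh and M. Fürer. Approximation of $k$-set cover by semi-local optimization. In *Proc. 29th STOC*, pages 256–264, 1997.

[6] T. Ebenlendr, P. Kolman, and J. Sgall. An approximation algorithm for Bounded Degree Deletion. Preprint.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[8] T. Fujito. Approximating bounded degree deletion via matroid matching. In *Proc. 10th CIAC*, 2017.

[9] M. Fürer and H. Yu. Packing-based approximation algorithm for the $k$-set cover problem. In *Proc. 22nd ISAAC*, 2011. arXiv:1109.3418.

[10] O. Goldschmidt, D. S. Hochbaum, and G. Yu. A modified greedy heuristic for the set covering problem with improved worst case bound. *Information Processing Letters*, 48:305–310, 1993.

[11] V. Guruswami and E. Lee. Inapproximability of $H$-transversal/packing. arXiv:1506.06302.

[12] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.

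[13] M. Okun and A. Barak. A new approach for approximating node deletion problems. *Information Processing Letters*, 88(5):231–236, 2003.

[14] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.

[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[16] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. 33rd STOC*, pages 453–461, 2001.

[17] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
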